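# Machine Unlearning Meets Experience Replay: Near-Optimal Certified Unlearning in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner must honor deletion requests long after discarding most of its training data. Existing guarantees for $\ell_2$-regularized continual learning add noise proportional to a bound $\gamma$ on the influence of the deleted tasks, or first correct the model with one stored Hessian per task. We show that a small replay buffer does much better for the same learner. With two vectors and $b$ random examples per task, where $b$ may be far below one, $\gamma$ is multiplied by
$$2\sqrt{\frac{(M-\mu)\ln(4/\delta)}{(\lambda+\mu)\,b}}.$$
Here $\lambda$ is the regularization weight, $\mu$ and $M$ bound the curvature, and $\delta$ is the failure parameter of the certificate. The factor is independent of the dimension, the horizon and the requests, and it holds for convex and non-convex losses. A matching lower bound shows that, up to logarithmic factors, no other use of the same memory certifies unlearning with less Gaussian noise. For losses with Lipschitz Hessians, replay also improves the second-order method by a polynomial factor.

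## 1 Introduction

Models trained on personal data must be able to remove that data on request. Certified unlearning asks that the published model be statistically indistinguishable from one retrained without the deleted data. The two standard approaches rely on gradient steps (Neel et al., 2021) or on Hessians (Sekhari et al., 2021; Qiao et al., 2024). Both hide the remaining error with noise.

Continual learning makes the problem harder, because a deleted task has affected every later update. Anonymous (n.d.) gave the first guarantees in this setting, and Hu et al. (2026) allow non-convex losses as well. Their natural forgetting theorem (Theorem 4.1 of the former) bounds the post-unlearning excess risk by
$$L\Big(\frac{\sqrt{2d\ln(1.25/\delta)}}{\varepsilon}+1\Big)\gamma+\mathcal E, \tag{1}$$
where $\mathcal E$ accounts for the excess risk of retraining and $\gamma$ bounds the distance to the retrained model.

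The first term of (1) is large when the learner retains its past well. Take $\lambda=\mu t$, so that all $t$ tasks still matter. Then $m$ deletions give $\gamma\asymp mL/(\mu t)$, which does not vanish if a constant fraction of the tasks is deleted. Without a third-order assumption, the Hessian-based bound is no better in the worst case. We determine how far storage can reduce this error. Related work is discussed in Appendix A.

Our contributions are as follows.

- **A dissipation inequality.** We bound the total squared change that deletions cause in all later per-example gradients, uniformly over the horizon (Theorem 3.1).
- **A smaller unlearning loss.** A replay algorithm multiplies $\gamma$ in (1) by the factor in the abstract and makes the noise cost quadratic (Theorem 4.1). Adding Hessians gives a similar gain at second order (Proposition 5.1).
- **A matching lower bound.** The resulting error and noise level are optimal up to logarithms, including the factor $1/\varepsilon$ (Theorem 6.1). In particular, no method whose storage is independent of the size of an example can beat natural forgetting by more than logarithms.

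| Method | Storage | Distance to retraining |
|---|---|---|
| Natural forgetting | none | $m/t$ |
| Hessian correction | $O(td^2)$ | $m/t$ |
| **Theorem 4.1** | $O(td)$ and $K$ examples | $m/(t\sqrt K)$ |
| Hessian correction* | $O(td^2)$ | $m^2/t^2$ |
| **Proposition 5.1*** | $O(td^2)$ and $K\ge t$ examples | $m^2/(t^2\sqrt K)$ |

Table 1: Orders for $\lambda=\mu t$ and $m$ deletions, omitting loss constants and logarithms. Starred rows assume a Lipschitz Hessian.

## 2 Problem Formulation for Continual Learning-Unlearning

### 2.1 Continual learning model in Stage I

Task $i$ supplies a dataset $D_i$ of $n_i$ examples drawn from a distribution $\mathcal D_i$. Its empirical loss is $f_i(w)=n_i^{-1}\sum_{z\in D_i}\ell(w,z)$. The parameter set $\mathcal W\subset\mathbb R^d$ is compact and convex.

**Assumption 2.1.** *There are constants $\mu<M$, with $M>0$, such that for every $z$ the loss $\ell(\cdot,z)$ is differentiable, both $\ell(\cdot,z)-\frac\mu2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-\ell(\cdot,z)$ are convex on $\mathbb R^d$, and $\|\nabla\ell(\cdot,z)\|\le L$ on $\mathcal W$.*

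The constant $\mu$ may be zero or negative. Fix $\lambda>\max\{0,-\mu\}$ and $w_0\in\mathcal W$. The learner computes
$$w_i=P_i(w_{i-1}),\qquad P_i(x)=\arg\min_{w\in\mathcal W}\Big\{f_i(w)+\frac\lambda2\|w-x\|^2\Big\}. \tag{2}$$
We write
$$\rho=\frac{\lambda}{\lambda+\mu},\qquad \theta=\frac{M-\mu}{\lambda+\mu}.$$

### 2.2 Certified unlearning model in Stage II

After task $t$, a request $S_t$ names tasks to delete. For a fixed time $t$, let $S=S_1\cup\dots\cup S_t$ and $R=\{1,\dots,t\}\setminus S$. Retraining starts at $v_0=w_0$ and sets $v_i=P_i(v_{i-1})$ for $i\in R$ and $v_i=v_{i-1}$ for $i\in S$.

As in Hu et al. (2026), the published model is compared with the retrained model passed through the same noise mechanism.

**Definition 2.1.** *Let $0<\varepsilon\le1$ and $0<\delta<1$. Published models $\tilde w_t$ are $(\varepsilon,\delta)$-certified with noise level $\sigma$ if, for every time $t$, all datasets, every request sequence and every measurable set $O$,*
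$$\Pr(\tilde w_t\in O)\le e^\varepsilon\Pr(\tilde v_t\in O)+\delta,\qquad \Pr(\tilde v_t\in O)\le e^\varepsilon\Pr(\tilde w_t\in O)+\delta,$$
*where $\tilde v_t\sim\mathcal N(v_t,\sigma^2I)$. The level $\sigma$ may depend on $t$ and the requests, but not on the data.*

Requests are thus fixed independently of the algorithm's randomness. As with (1), the certificate concerns the published model, and the internal state stays secret.

### 2.3 Continual learning and unlearning objectives

Assume $R\ne\emptyset$ and let $F(w)=|R|^{-1}\sum_{i\in R}\mathbb E_{z\sim\mathcal D_i}\ell(w,z)$. The post-unlearning excess risk is
$$\mathbb EF(\tilde w_t)-\min_{\mathcal W}F=\underbrace{\mathbb E[F(\tilde w_t)-F(v_t)]}_{\text{unlearning loss}}+\underbrace{\mathbb EF(v_t)-\min_{\mathcal W}F}_{\mathcal E}.$$
We leave the learner (2) unchanged, so every bound on $\mathcal E$ carries over. Our subject is the unlearning loss. Define
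$$\omega_i=\rho^{|R\cap(i,t]|},\qquad \Gamma_i=\frac L\lambda\sum_{s\in S,\ s\le i}\omega_s,\qquad \gamma=\Gamma_t. \tag{3}$$
This $\gamma$ is the quantity in (1).

## 3 Preliminary Results on Dissipation in Continual Learning

Deletions move the trajectory by $e_i=v_i-w_i$. Apart from the known term $\mu e_i$, this changes the gradient of an example $z$ by
$$Y_i(z)=\nabla\ell(v_i,z)-\nabla\ell(w_i,z)-\mu e_i.$$

**Theorem 3.1.** *Under Assumption 2.1, $\omega_i\|e_i\|\le\Gamma_i$ for all $i\le t$, and*
$$\sum_{i\in R}\frac{\omega_i^2}{(\lambda+\mu)^2}\cdot\frac1{n_i}\sum_{z\in D_i}\|Y_i(z)\|^2\le\frac{\theta\gamma^2}{2}. \tag{4}$$

The proof is in Appendix B. The first claim is the natural forgetting bound of Anonymous (n.d.). Using it term by term would bound the left side of (4) by $|R|\theta^2\gamma^2$, which grows with the horizon. Inequality (4) is stronger over long horizons because a task that reacts strongly to the displacement also shrinks it, leaving less for later tasks to react to.

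## 4 Replay-Based Continual Unlearning Algorithm

Retraining directly on a small buffer gives an error governed by the size of the gradients. We use the buffer only to estimate the gradient changes $Y_i(z)$, whose total variance is controlled by (4).

Fix a real number $b>0$. Put each example of $D_i$ into a buffer $Z_i$ independently with probability $\pi_i=\min\{1,b/n_i\}$, and store $g_i=\nabla f_i(w_i)$. The function
$$\mathcal B_i(w,z)=\ell(w,z)-\ell(w_i,z)-\langle\nabla\ell(w_i,z),w-w_i\rangle-\frac\mu2\|w-w_i\|^2$$
is convex in $w$. The stored record defines the surrogate
$$\hat f_i(w)=\langle g_i,w-w_i\rangle+\frac\mu2\|w-w_i\|^2+\frac1{n_i\pi_i}\sum_{z\in Z_i}\mathcal B_i(w,z). \tag{5}$$
Let $\hat P_i$ be the map (2) with $\hat f_i$ in place of $f_i$.

Old records may be dropped. For a window length $J\in\{0,1,\dots,\infty\}$, let $t_0=\max\{0,t-J\}$ and
$$\Lambda=\ln\frac4\delta,\qquad c=\frac{\sqrt{2\ln(2.5/\delta)}}{\varepsilon},\qquad \hat\gamma=\min\Big\{\gamma,\ \Gamma_{t_0}+2\gamma\sqrt{\frac{\theta\Lambda}{b}}\Big\}. \tag{6}$$
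If nothing is dropped, then $\Gamma_{t_0}=0$.

**Algorithm 1: Replay-based continual unlearning.** At each time $t$:

*Stage I: learning.*

1. Compute $w_t=P_t(w_{t-1})$.
2. Store $(w_t,g_t,Z_t)$ and drop records with index below $t_0$.

*Stage II: unlearning and publishing.*

3. Receive $S_t$. Erase $g_s$ and $Z_s$ for $s\in S_t$, and compute $\hat\gamma$.
4. If $\hat\gamma=\gamma$, set $u_t=w_t$. Otherwise start from $u_{t_0}=w_{t_0}$, and for $i=t_0+1,\dots,t$ set $u_i=\hat P_i(u_{i-1})$ if $i\in R$ and $u_i=u_{i-1}$ if $i\in S$.
5. Publish $\tilde w_t\sim\mathcal N(u_t,c^2\hat\gamma^2I)$.

**Theorem 4.1.** *Under Assumption 2.1, the following hold for every time $t$ and every request sequence.*

1. *For all datasets, $\|u_t-v_t\|\le\hat\gamma$ with probability at least $1-\delta/2$.*
2. *Algorithm 1 is $(\varepsilon,\delta)$-certified with noise level $c\hat\gamma$.*
3. *Its post-unlearning excess risk is at most*
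$$L\hat\gamma+\frac M2\,d\,c^2\hat\gamma^2+\mathcal E. \tag{7}$$
*If $\tilde w_t$ and $\tilde v_t$ are both projected onto $\mathcal W$, the certificate is preserved and the risk is at most $L(c\sqrt d+1)\hat\gamma+\mathcal E$.*

The proof is in Appendix C. The choice $J=0$ recovers (1), with $\delta/2$ in place of $\delta$. For $\mu>0$, the term $\Gamma_{t_0}$ decays geometrically in the number of retained tasks in the window. In the rest of this section we take $J=\infty$.

**Corollary 4.2.** *Let $\mu>0$, $\lambda=\mu t$ and $|S|\le m$. Put $K=tb$, an upper bound on the expected total buffer size. Then*
$$\hat\gamma\le\frac{2mL}{\mu t}\sqrt{\frac{M\Lambda}{\mu K}}.$$

This follows from $\gamma\le mL/\lambda$ and $\theta\le M/(\mu t)$. Since $m\le t$, the bound on the unlearning loss tends to zero as $K\to\infty$, uniformly over all request sequences and horizons.

Proposition 5.1 of Anonymous (n.d.) gives the Hessian-based bound under the same assumption, for $\mu>0$. It multiplies each summand of $\gamma$ by roughly $\theta$ times the delay between a task's arrival and its deletion, and adds terms for out-of-order requests. That bound can be smaller than ours for very prompt requests. Ours is smaller once delays exceed order $\sqrt{\Lambda/(\theta b)}$, and it does not depend on the order of the requests.

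Suppose an example consists of $O(d)$ numbers. Then $b=1$ uses $O(td)$ storage, against $O(td^2)$ for Hessians. The choice $b=d$ matches the Hessian storage and removes $d$ from the noise term of (7).

## 5 Hessian-Enhanced Replay Algorithm

Suppose now that every $\nabla^2\ell(\cdot,z)$ is $L_3$-Lipschitz. We store $H_i=\nabla^2f_i(w_i)$ and use the buffer only for what the Hessian misses.

Let $b\ge1$ be an integer, and let $Z_i$ consist of $b$ independent uniform draws from $D_i$. Let $\mathcal T_i(w,z)$ be $\ell(w,z)$ minus its second-order Taylor polynomial at $w_i$. Put
$$\check f_i(w)=\langle g_i,w-w_i\rangle+\frac12\langle w-w_i,H_i(w-w_i)\rangle+\frac1b\sum_{z\in Z_i}\mathcal T_i(w,z). \tag{8}$$
For $i\in R$ define $\gamma_i=\Gamma_i/\omega_i$ and $\eta_i=L_3\gamma_i/(\lambda+\mu)$. Replay from $u_0=w_0$ with these surrogates, restricting step $i$ to
$$C_i=\{w\in\mathcal W:\|w-w_i\|\le\gamma_i\}.$$

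**Proposition 5.1.** *If the last term of (8) is omitted, then $\|u_t-v_t\|\le\gamma\|\eta\|_1/2$. If it is kept and $\|\eta\|_1\le1/2$, then all conclusions of Theorem 4.1 hold with $\hat\gamma$ replaced, also in the noise, by*
$$\check\gamma=\gamma\Big(\sqrt{\frac{2\Lambda}{b}}\,\|\eta\|_2+\frac{4\Lambda}{3b}\|\eta\|_\infty\Big).$$

The proof is in Appendix D. The first claim is an explicit counterpart of the second-order bound in Proposition 5.2 of Anonymous (n.d.). The second replaces a sum of errors over tasks by a root sum of squares.

For $\lambda=\mu t$ we have $\eta_i\le L_3Lm/(\mu t)^2$. The hypothesis therefore holds for $m\le\mu^2t/(2L_3L)$, and we obtain the last two rows of Table 1.

## 6 Lower Bound on Storage and Unlearning Loss

A *$B$-bit algorithm* holds a state in $\{0,1\}^B$ when the request at time $t$ arrives. Its output is a function of this state, the requests and a data-independent random seed. The seed is free, and computation is unrestricted.

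**Theorem 6.1.** *There is an absolute constant $c_*>0$ with the following property. Let $L,\mu>0$ and $0<\delta\le\varepsilon\le1/10$. Let $t,m,d,\beta,B$ be positive integers, with $t$ divisible by three. Put $\tau=\lceil\log_2(65Bt/\varepsilon)\rceil$, and suppose*
$$\tau^2\le m\le t/3,\qquad d\ge2\tau^2,\qquad 2\tau\le\beta\le B.$$
*Let $\lambda=\mu t$ and*
$$h=\frac{c_*}{\tau^3}\cdot\frac{mL}{\lambda}\sqrt{\frac\beta B}.$$
*There are a domain $\mathcal W$, a dataset size and a loss on $\beta$-bit examples, satisfying Assumption 2.1 with $M=3\mu$, such that:*

1. *Every $B$-bit algorithm, on some datasets and some request with $|S|\le m$, outputs a point at distance at least $h$ from $v_t$ with probability at least $0.45$.*
2. *Every $(\varepsilon,\delta)$-certified $B$-bit algorithm has noise level $\sigma\ge h/(9\varepsilon)$ for some request with $|S|\le m$. For that request, its post-unlearning excess risk is at least $\mu d\sigma^2/24$, whatever the task distributions.*

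The proof is in Appendix E. Take $K$ of order $B/\beta$ in Corollary 4.2. Once $B$ covers the $\tilde O(td)$ bits needed for the stored vectors (Appendix C.3), the distance, the noise level and the noise term in (7) are all optimal up to logarithms. The instance also satisfies Assumption 2.1 for every smaller $\mu$.

Now take $\beta=B$. Any method whose storage does not grow with the size of an example, such as finite-precision Hessians, then has worst-case error within logarithms of natural forgetting. So a polynomial improvement under Assumption 2.1 requires room for examples.

Some lower bound on $m$ is needed in the theorem, since for constant $m$ one can precompute all $O(t^m)$ retrained models.

## 7 Conclusion

For $\ell_2$-regularized continual learning with $\lambda=\mu t$ and bounded condition number, a buffer of $K$ examples divides the unlearning error by about $\sqrt K$, and this rate is optimal up to logarithms. The upper bound extends to every horizon and to non-convex losses. We have not improved the retraining risk $\mathcal E$. Requests chosen in response to earlier releases, budgets below $td$ bits, and lower bounds for non-Gaussian reference mechanisms are left open.

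## A Related Works

The framework, the risk decomposition and the bound $\gamma$ are due to Anonymous (n.d.) and Hu et al. (2026). So is the idea of leaving old deletions to natural forgetting, which our window $J$ uses. Hu et al. (2025) study regret under online deletions. Kuang & Xia (2026), Shang et al. (2026) and Benarroch et al. (2026) treat successive deletions from a trained model.

Regehr et al. (2026) obtain nearly minimax rates for batch unlearning and leave storage constraints open. Cherapanamjeri et al. (2025) and Radić et al. (2026) prove memory lower bounds in other unlearning models.

Several of our tools are borrowed.

- The gradient of (5) is a control variate of the kind used by Johnson & Zhang (2013). Van Waerebeke et al. (2026) apply variance reduction to batch unlearning.
- Khan & Swaroop (2021) build surrogates from Bregman divergences on stored examples.
- Correcting a recorded training trajectory appears in Wu et al. (2020) and Qiao et al. (2024).
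- The shift identity (11) below is standard for stochastic proximal methods (Defazio, 2016; Khaled & Jin, 2023).
- Lemma C.1 adapts the argument of Pinelis (1994).
- The parity decoding bound in Appendix E is a classical version of a result of Ben-Aroya et al. (2008).

Our contributions are the horizon-free bound (4), the unlearning guarantees it yields, and the embedding of parity queries into deletion requests.

## B Missing Details from Section 3

**Lemma B.1.** *Let $C$ be nonempty, closed and convex. Let $f$ be differentiable with $f-\frac\nu2\|\cdot\|^2$ convex on $C$, where $\lambda+\nu>0$. Let $y$ and $y'$ minimize $f+\frac\lambda2\|\cdot-x\|^2$ and $f+\frac\lambda2\|\cdot-x'\|^2$ over $C$. Then*
$$G=\langle\nabla f(y)-\nabla f(y')-\nu(y-y'),\,y-y'\rangle$$
*is nonnegative, and*
$$\|y-y'\|^2+\frac{2G}{\lambda+\nu}\le\Big(\frac{\lambda}{\lambda+\nu}\Big)^2\|x-x'\|^2.$$

*Proof.* Convexity gives $G\ge0$. The point $y\in C$ is characterized by
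$$\langle\nabla f(y)+\lambda(y-x),\,w-y\rangle\ge0\quad\text{for all }w\in C. \tag{9}$$
Take $w=y'$ and add the corresponding inequality for $y'$. This gives
$$(\lambda+\nu)\|y-y'\|^2+G\le\lambda\langle x-x',y-y'\rangle.$$
Divide by $\lambda+\nu$ and apply $\langle a,a'\rangle\le(\|a\|^2+\|a'\|^2)/2$ with $a'=y-y'$. ∎

**Proof of Theorem 3.1.** Put $r_i=\omega_i\|e_i\|$ and $G_i=n_i^{-1}\sum_{z\in D_i}\langle Y_i(z),e_i\rangle\ge0$.

For $i\in R$ we have $\omega_{i-1}=\rho\,\omega_i$, so Lemma B.1 gives
$$r_i^2+\frac{2\omega_i^2G_i}{\lambda+\mu}\le r_{i-1}^2. \tag{10}$$

For $i\in S$, taking $w=x=w_{i-1}$ in (9) gives $\|w_i-w_{i-1}\|\le L/\lambda$. Since $v_i=v_{i-1}$ and $\omega_i=\omega_{i-1}$,
$$r_i\le r_{i-1}+(\Gamma_i-\Gamma_{i-1}).$$

Induction from $r_0=0$ now gives $r_i\le\Gamma_i$. Squaring the last display and using $r_{i-1}\le\Gamma_{i-1}$ yields
$$r_i^2-r_{i-1}^2\le\Gamma_i^2-\Gamma_{i-1}^2\qquad(i\in S).$$
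Sum these inequalities together with (10). Since $\Gamma_i=\Gamma_{i-1}$ for $i\in R$, the sum telescopes to
$$\sum_{i\in R}\frac{2\omega_i^2G_i}{\lambda+\mu}\le\gamma^2.$$

A convex function $\phi$ on $\mathbb R^d$ with $a$-Lipschitz gradient satisfies $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le a\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle$ (Baillon & Haddad, 1977). Apply this to $\phi=\ell(\cdot,z)-\frac\mu2\|\cdot\|^2$ with $a=M-\mu$. We get $n_i^{-1}\sum_z\|Y_i(z)\|^2\le(M-\mu)G_i$, and (4) follows. ∎

## C Missing Details from Section 4

### C.1 Concentration with interleaved contractions

The replay error is not a martingale, because the maps $\hat P_i$ are nonlinear. The next lemma needs only an inequality between norms.

**Lemma C.1.** *Let $\zeta_{ij}$ be finitely many independent centered random vectors with $\|\zeta_{ij}\|\le A$ and $\sum_{i,j}\mathbb E\|\zeta_{ij}\|^2\le V$. Let $\Delta_0,\dots,\Delta_t$ be random vectors such that $\|\Delta_0\|\le r_0$, each $\Delta_{i-1}$ is independent of $(\zeta_{ij})_j$, and*
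$$\|\Delta_i\|\le\Big\|\Delta_{i-1}+\sum_j\zeta_{ij}\Big\|.$$
*Then $\mathbb E\|\Delta_t\|^2\le r_0^2+V$. Moreover, with probability at least $1-2e^{-\Lambda}$,*
$$\|\Delta_t\|\le r_0+\sqrt{2V\Lambda}+\tfrac23A\Lambda.$$

*Proof.* The first claim follows by expanding squares. For the second we may assume $A,V>0$. Let $0<s<3/A$.

The function $\varphi(y)=\cosh(s\|y\|)$ is smooth. Its Hessian has eigenvalues $s^2\cosh(s\|y\|)$ and $s\sinh(s\|y\|)/\|y\|$, both at most $s^2\varphi(y)$. Also $\varphi(x+a\zeta)\le\varphi(x)e^{sa\|\zeta\|}$ for $a\ge0$. For fixed $x$ and centered $\zeta$ with $\|\zeta\|\le A$, Taylor's formula therefore gives
$$\mathbb E\varphi(x+\zeta)\le\varphi(x)\Big(1+\mathbb E\big[e^{s\|\zeta\|}-1-s\|\zeta\|\big]\Big)\le\varphi(x)\exp\Big(\frac{s^2\,\mathbb E\|\zeta\|^2}{2(1-sA/3)}\Big).$$

Apply this to one increment at a time, using that $\varphi$ increases with the norm. We obtain
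$$\mathbb E\varphi(\Delta_t)\le e^{sr_0}\exp\Big(\frac{s^2V}{2(1-sA/3)}\Big).$$
Markov's inequality with $s=r/(V+Ar/3)$ gives
$$\Pr(\|\Delta_t\|\ge r_0+r)\le2\exp\Big(-\frac{r^2}{2(V+Ar/3)}\Big).$$
For $r=\sqrt{2V\Lambda}+\frac23A\Lambda$, the right side is at most $2e^{-\Lambda}$. ∎

### C.2 Proof of Theorem 4.1

Fix the datasets and the requests. Then $w_i$, $v_i$ and $Y_i(z)$ are deterministic.

**Distance to retraining.** If $\hat\gamma=\gamma$, the claim is in Theorem 3.1. Otherwise $\theta\Lambda/b<1/4$. For $i\in R$ with $i>t_0$, let
$$\xi_i=\nabla\hat f_i(v_i)-\nabla f_i(v_i)=\frac1{n_i}\sum_{z\in D_i}\Big(\frac{I_{iz}}{\pi_i}-1\Big)Y_i(z),$$
where $I_{iz}$ indicates that the example was stored. The characterization (9) shows that
$$v_i=\hat P_i(v_{i-1}+\xi_i/\lambda). \tag{11}$$

For every buffer, $\hat f_i-\frac\mu2\|\cdot\|^2$ is convex. Hence $\hat P_i$ is $\rho$-Lipschitz by Lemma B.1. With $\Delta_i=\omega_i(u_i-v_i)$, it follows that
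$$\|\Delta_i\|\le\Big\|\Delta_{i-1}-\frac{\omega_i\xi_i}{\lambda+\mu}\Big\|. \tag{12}$$
For $i\in S$ we have $\Delta_i=\Delta_{i-1}$. Theorem 3.1 gives $\|\Delta_{t_0}\|\le\Gamma_{t_0}$.

Apply Lemma C.1, starting at time $t_0$, to
$$\zeta_{iz}=-\frac{\omega_i}{(\lambda+\mu)n_i}\Big(\frac{I_{iz}}{\pi_i}-1\Big)Y_i(z).$$
The vector $\Delta_{i-1}$ depends only on earlier buffers, so the independence condition holds. If $\pi_i=1$, the increments vanish. Otherwise $n_i\pi_i=b$, and $I_{iz}/\pi_i-1$ has absolute value and variance at most $1/\pi_i$. Using $\|Y_i(z)\|\le(M-\mu)\|e_i\|$ and both parts of Theorem 3.1, we may take
$$A=\frac{\theta\gamma}{b},\qquad V=\frac{\theta\gamma^2}{2b}.$$
Since $\omega_t=1$, with probability at least $1-\delta/2$,
$$\|u_t-v_t\|\le\Gamma_{t_0}+\gamma\Big(\sqrt{\frac{\theta\Lambda}{b}}+\frac{2\theta\Lambda}{3b}\Big)\le\hat\gamma.$$
The second-moment bound also gives $\mathbb E\|u_t-v_t\|\le\Gamma_{t_0}+\sqrt V\le\hat\gamma$.

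**Certificate.** Two Gaussians with covariance $c^2\hat\gamma^2I$ and means at distance at most $\hat\gamma$ are $(\varepsilon,\delta/2)$-indistinguishable (Dwork & Roth, 2014, Theorem A.1; the boundary cases follow by continuity). Let $\mathcal G$ be the event $\|u_t-v_t\|\le\hat\gamma$. Averaging over the buffers in $\mathcal G$ gives
$$\Pr(\tilde w_t\in O,\mathcal G)\le e^\varepsilon\Pr(\tilde v_t\in O)+\frac\delta2,$$
$$\Pr(\tilde v_t\in O)\Pr(\mathcal G)\le e^\varepsilon\Pr(\tilde w_t\in O)+\frac\delta2.$$
Adding $\Pr(\mathcal G^c)\le\delta/2$ proves both inequalities of Definition 2.1. Projection is post-processing and preserves them.

**Risk.** The noise is centered and $F$ has upper curvature $M$. Also $u_t,v_t\in\mathcal W$. Therefore
$$\mathbb EF(\tilde w_t)\le\mathbb EF(u_t)+\frac M2dc^2\hat\gamma^2\le F(v_t)+L\hat\gamma+\frac M2dc^2\hat\gamma^2.$$
The projected release is within $(1+c\sqrt d)\hat\gamma$ of $v_t$ in expectation, and $F$ is $L$-Lipschitz on $\mathcal W$. Averaging over the datasets proves both risk bounds. ∎

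### C.3 Counting bits

For the comparison in Section 6, take $\lambda=\mu t$ with $\mu>0$. Round the stored copies of $w_i$ and $g_i$ to accuracy $\iota$. This shifts $\nabla\hat f_i$ by a constant vector of norm at most
$$\Big(1+\mu+\frac{M|Z_i|}{n_i\pi_i}\Big)\iota.$$
By the argument for (12), the output moves by at most the sum of these shifts divided by $\lambda+\mu$.

The sum $\sum_i|Z_i|/(n_i\pi_i)$ has mean $t$, so it is at most $t/\delta$ with probability at least $1-\delta$. Thus logarithmically many bits per coordinate make the rounding error negligible. By a Chernoff bound, the buffer holds $O(K+\ln(1/\delta))$ examples with probability at least $1-\delta$. Both failure events are absorbed by dividing $\delta$ by a constant. The state needed to answer a request therefore has $\tilde O(td+(K+1)\beta)$ bits.

## D Missing Details from Section 5

**Proof of Proposition 5.1.** Let $i\in R$. Theorem 3.1 gives $v_i\in C_i$, and hence
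$$\|\nabla\mathcal T_i(v_i,z)\|\le L_3\gamma_i^2/2.$$
Let $\xi_i$ be the gradient of the surrogate at $v_i$ minus $\nabla f_i(v_i)$. Condition (9) on $\mathcal W$ implies the same condition on $C_i$. So (11) holds for the restricted replay map.

*Without the last term of (8).* The surrogate has Hessian $H_i\succeq\mu I$, so (12) holds. Here $\|\xi_i\|\le L_3\gamma_i^2/2$, so step $i$ adds at most
$$\frac{\omega_iL_3\gamma_i^2}{2(\lambda+\mu)}=\frac{\Gamma_i\eta_i}{2}\le\frac{\gamma\eta_i}{2}$$
to $\|\Delta_i\|$. Summing proves the first claim.

*With the last term.* On $C_i$ we have $\nabla^2\check f_i\succeq(\mu-L_3\gamma_i)I$. By Lemma B.1, the replay map is $\rho/(1-\eta_i)$-Lipschitz. Define
$$\Pi_i=\prod_{j\in R,\ j\ge i}(1-\eta_j)^{-1}\le(1-\|\eta\|_1)^{-1}\le2,\qquad \Delta_i=\Pi_{i+1}\omega_i(u_i-v_i).$$
Then $\Delta_0=0$, $\Delta_t=u_t-v_t$, and $\Delta_i=\Delta_{i-1}$ for $i\in S$. For $i\in R$,
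$$\|\Delta_i\|\le\Big\|\Delta_{i-1}-\frac{\Pi_i\omega_i\xi_i}{\lambda+\mu}\Big\|.$$

The vector $\xi_i$ is the average of $b$ independent centered copies of $\nabla\mathcal T_i(v_i,z)$. Each scaled increment thus has norm at most $2\gamma\eta_i/b$ and second moment at most $\gamma^2\eta_i^2/b^2$. Lemma C.1 applies with
$$A=\frac{2\gamma\|\eta\|_\infty}{b},\qquad V=\frac{\gamma^2\|\eta\|_2^2}{b}.$$
It bounds the distance by $\check\gamma$, both in expectation and with probability at least $1-\delta/2$. The certificate and the risk bounds follow as in Appendix C.2. ∎

## E Missing Details from Section 6

In the construction, the deletion request selects several entries of a hidden table. Retraining looks them up and writes their parity into one coordinate of the model.

Replacing $\ell(w,z)$ by $\mu s^2\ell(w/s,z)$ with $s=L/(3\mu)$ shows that it suffices to treat $\mu=1$, $M=L=3$ and $\lambda=t$.

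### E.1 A look-up loss

**Lemma E.1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $Q\subset\mathbb R^p$ be finite with pairwise distances at least $r>0$, and let $a:Q\to[-1,1]$. There is a smooth function $\Phi[Q,r,a]$ on $\mathbb R^p\times\mathbb R$, linear in $a$, such that $\|\nabla\Phi\|\le r$, $\|\nabla^2\Phi\|\le1$, and*
$$\nabla\Phi(q,y)=(0,-c_0r\,a(q))\qquad\text{for }q\in Q,\ |y|\le r.$$

*Proof.* Fix a smooth function $\chi$ that equals one near zero and vanishes on $[1/5,\infty)$. Fix a smooth compactly supported $\psi$ with $\psi(s)=s$ on $[-1,1]$. Put
$$\Phi(x,y)=-c_0r^2\sum_{q\in Q}a(q)\,\chi\Big(\frac{\|x-q\|^2}{r^2}\Big)\psi\Big(\frac yr\Big).$$
The summands have disjoint supports. Each contributes gradient $O(c_0r)$ and Hessian $O(c_0)$, with constants independent of $p$. Choose $c_0$ small enough. ∎

### E.2 Hiding a table in a dataset

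Let $k=\lceil\log_2(2/\varepsilon)\rceil$, and let $N=2^p$ be the least power of two with $N\ge4B$. Then $k,p\le\tau$, $k\le1/\varepsilon$ and $N<8B$. The hidden table is
$$X:\{1,\dots,k\}\times\{0,1\}^p\to\{\pm1\}.$$

Let $k'=\lfloor\beta/\tau\rfloor-1\ge\beta/(3\tau)$. Let $H$ be the least power of four with $k'H\ge kN$. Since $k'<kN$,
$$H\le\frac{4kN}{k'}\le\frac{96\tau^2B}{\beta},\qquad 2H+1\le65kB\le2^\tau. \tag{13}$$
Pad $X$ with ones and cut it into $k'$ blocks of length $H$. Let $\mathsf h_1,\dots,\mathsf h_H$ be the rows of a Hadamard matrix of order $H$.

An example $z$ consists of a task index and, for each block, one vector from $\{0,\pm\mathsf h_1,\dots,\pm\mathsf h_H\}$. By (13), this takes at most $(k'+1)\tau\le\beta$ bits. Concatenating the vectors and removing the padding gives a table $a_z$ with entries in $[-1,1]$.

We claim that for every $X$ there is a dataset of $n=H^{3/2}$ examples with
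$$\frac1n\sum_za_z=\frac{X}{\sqrt H}. \tag{14}$$
For a block $X'$, the integers $\nu_l=\langle X',\mathsf h_l\rangle$ satisfy $\sum_l\nu_l\mathsf h_l=HX'$ and $\sum_l\nu_l^2=H^2$. Hence $\sum_l|\nu_l|\le n$. List $\operatorname{sign}(\nu_l)\mathsf h_l$ exactly $|\nu_l|$ times, and pad the list with zero vectors to length $n$. The $j$-th example takes the $j$-th entry from the list of each block. This gives (14).

### E.3 The task sequence

Let $\mathcal W$ be the unit ball, $w_0=0$ and $T=t/3$. We use coordinates $x^1,\dots,x^k\in\mathbb R^p$, $y\in\mathbb R^k$ and $o\in\mathbb R$. These fit because $kp+k+1\le d$.

Every loss has the form $\|w\|^2+\phi(w)$, with $\|\nabla\phi\|\le1$ and $\|\nabla^2\phi\|\le1$. So Assumption 2.1 holds. The task index inside an example determines which of the forms below applies, and unused bit strings have $\phi=0$.

Put $\varrho=t/(t+2)$, so that $\varrho^t\ge e^{-2}$. Write $\bar\phi_i$ for the average of $\phi$ over $D_i$. On a retained task, the unconstrained update is the unique solution of
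$$v_i=\varrho\,v_{i-1}-\frac{\nabla\bar\phi_i(v_i)}{t+2}. \tag{15}$$
By induction $\|v_i\|\le1/2$, so the constraint is never active. To identify the trajectory, it is therefore enough to verify (15).

**Tasks $1,\dots,T$ encode the query.** Let $m'=\lfloor m/(kp)\rfloor\ge m/(2\tau^2)$. Give each of the $kp$ coordinates of $x$ its own group of $m'$ tasks, on which $\phi$ is minus that coordinate. The other tasks have $\phi=0$.

A query $q=(q^1,\dots,q^k)\in(\{0,1\}^p)^k$ is the request, issued at time $t$, to delete the groups whose bit is zero. It deletes at most $m$ tasks. After retraining through task $T$, we have $x^j=A_jq^j$ for fixed diagonal matrices $A_j$. For $T\le i\le t$, the diagonal entries of $\varrho^{i-T}A_j$ are at least
$$r_1=\frac{e^{-2}m'}{t+2}\le\frac1k.$$

**Tasks $T+1,\dots,2T$ read the table.** Let $Q_{ij}=\varrho^{i-T}A_j\{0,1\}^p$, identified with $\{0,1\}^p$. On task $i$ use the dataset (14), with
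$$\phi(w)=\sum_{j=1}^k\Phi[Q_{ij},r_1,a_z(j,\cdot)](x^j,y_j).$$
The summands use disjoint coordinates, so the bounds on $\phi$ hold.

By Lemma E.1 and linearity in $a$, equation (15) is solved by
$$x^j\leftarrow\varrho x^j,\qquad y_j\leftarrow\varrho y_j+\frac{c_0r_1X(j,q^j)}{(t+2)\sqrt H}.$$
Along this solution $x^j\in Q_{ij}$ and $|y_j|\le r_1$, as the lemma requires. At time $2T$ we thus have $y_j=h_1X(j,q^j)$, where $h_1$ does not depend on $X$ or $q$.

Put $c_1=c_0e^{-2}/5$. Since $T/(t+2)\ge1/5$, for all $2T\le i\le t$,
$$\varrho^{i-2T}h_1\ge r_2:=\frac{c_1r_1}{\sqrt H}.$$

**Tasks $2T+1,\dots,3T$ compute the parity.** Let $Q_i=\varrho^{i-2T}h_1\{\pm1\}^k$, and let $a$ assign to each point the product of its signs. Use $\phi(w)=\Phi[Q_i,r_2,a](y,o)$. The same verification shows that the $o$-coordinate of $v_t$ is
$$h_2X_q,\qquad\text{where }X_q=\prod_{j=1}^kX(j,q^j)\text{ and }h_2\ge c_1r_2.$$
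By (13) and the bound on $m'$, we have $h_2\ge h$ for a suitable absolute constant $c_*$.

### E.4 Proof of Theorem 6.1

Draw $X$ and $q$ uniformly and independently, and fix the algorithm's seed. For a state $\mathsf s\in\{0,1\}^B$, let $\operatorname{sgn}_{\mathsf s}(q)\in\{\pm1\}$ be the sign of the output's $o$-coordinate, with ties broken arbitrarily. Consider
$$U_{\mathsf s}(X)=N^{-k}\sum_q\operatorname{sgn}_{\mathsf s}(q)\,X_q.$$
The $X_q$ are distinct monomials of degree $k$, so $\|U_{\mathsf s}\|_2=N^{-k/2}$.

A polynomial $U$ of degree at most $k$ in uniform signs satisfies $\|U\|_r\le(r-1)^{k/2}\|U\|_2$ for $r\ge2$ (O'Donnell, 2014, Theorem 9.21). Taking $r=B$,
$$\mathbb E\max_{\mathsf s}|U_{\mathsf s}|\le\Big(\sum_{\mathsf s}\mathbb E|U_{\mathsf s}|^B\Big)^{1/B}\le2\Big(\frac BN\Big)^{k/2}\le2^{1-k}\le\varepsilon.$$
The state is formed before $q$ is revealed. Averaging over the seed, the output's sign therefore equals $X_q$ with probability at most $(1+\varepsilon)/2\le0.55$. A point at distance less than $h$ from $v_t$ has the correct sign. This proves part 1.

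For part 2, let $\sigma$ be the largest noise level over the queries, and let $\mathsf N$ be the standard normal distribution function. The reference $\tilde v_t$ has the correct sign with probability at least $\mathsf N(h/\sigma)$. Definition 2.1 gives
$$\mathsf N(h/\sigma)\le e^\varepsilon\frac{1+\varepsilon}{2}+\delta\le\frac12+3\varepsilon<\mathsf N(1).$$
Since $\mathsf N(u)\ge\frac12+\frac u3$ on $[0,1]$, we obtain $\sigma\ge h/(9\varepsilon)$.

Finally, take a query attaining $\sigma$, and any task distributions. The function $F$ is $\mu$-strongly convex on $\mathbb R^d$, and its global minimizer $w^*$ lies in $\mathcal W$ because $\|\nabla\phi\|\le1$.

Among balls of a given radius, an isotropic Gaussian gives the most mass to the one centered at its mean. So for all datasets, Chebyshev's inequality and $d\ge8$ give
$$\Pr\big(\|\tilde v_t-w^*\|^2\ge d\sigma^2/4\big)\ge\Pr(\chi_d^2\ge d/4)\ge\frac12.$$
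By the certificate, the same event has probability at least $e^{-\varepsilon}(1/2-\delta)\ge1/3$ for $\tilde w_t$. Strong convexity now bounds the post-unlearning excess risk below by $\mu d\sigma^2/24$. ∎
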